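# The Optimal Accuracy Exponent of Fourier Embeddings for Gaussian Kernels on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Dutta and Dutta showed that Random Fourier Features preserve all Gaussian kernel distances on a $d$-dimensional manifold of positive reach, up to relative error $\varepsilon$. Their number of frequencies grows like $\varepsilon^{-2}$, which is the optimal rate for independent Gaussian frequencies. We determine the optimal exponent when the frequencies may be chosen for the manifold.

Fix the dimension $d$, the bandwidth, a lower bound $\tau$ on the reach and an upper bound $V$ on the volume. On every closed connected $C^2$ submanifold with these parameters, in any ambient dimension, the same feature map attains relative error $\varepsilon$ with
$$\varepsilon^{-\frac{2d}{d+6}-o(1)}$$
suitably chosen frequencies. If the features may be weighted, the factor $\varepsilon^{-o(1)}$ becomes polylogarithmic. Conversely, suppose that $V/\tau^d$ exceeds a constant depending on $d$. For each $\varepsilon$ we construct a manifold with these parameters on which every Fourier map, with any weights, needs $\Omega(\varepsilon^{-2d/(d+6)})$ frequencies.

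**Keywords:** Fourier features, kernel distance, reach, lower bounds, discrepancy

## 1 Introduction

The Gaussian kernel places a data set in an infinite-dimensional Hilbert space, and kernel methods for clustering, matching and search use the distances in that space. Random Fourier Features (RFF) [3] replace it by $\mathbb R^{2t}$, where $t$ is the number of sampled frequencies. The cost of every later computation grows with $t$.

For data on a $d$-dimensional submanifold $\mathcal M\subset\mathbb R^N$ of positive reach, Dutta and Dutta [1] showed that roughly $d^2\varepsilon^{-2}\log(N/\varepsilon)$ frequencies preserve all kernel distances up to relative error $\varepsilon$. Their sequel [2] removes the dependence on $N$ and proves that independent sampling cannot beat the rate $\varepsilon^{-2}$. That lower bound concerns the sampling procedure, and leaves open what the feature map itself can do.

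**Problem.** If the frequencies may depend on $\mathcal M$, how many are needed to preserve all Gaussian kernel distances up to relative error $\varepsilon$, on manifolds of given dimension, reach and volume, in arbitrary ambient dimension?

We show that the exponent of $1/\varepsilon$ is exactly $2d/(d+6)$, provided the volume bound is not too small. This is $2/7$ for curves and $1/2$ for surfaces, and it is below $2$ in every dimension.

### 1.1 Preliminaries and Related Work

The Gaussian kernel and its distance are
$$K_\sigma(x,y)=e^{-|x-y|^2/2\sigma^2},\qquad D_{K_\sigma}(x,y)^2=2-2K_\sigma(x,y).$$
A *Fourier map* with frequencies $\omega_j\in\mathbb R^N$ and weights $a_j\ge0$ is
$$\phi(x)=\bigl(\sqrt{a_j}\cos\langle\omega_j,x\rangle,\ \sqrt{a_j}\sin\langle\omega_j,x\rangle\bigr)_{j=1}^t .$$
It is *unweighted* if all $a_j=1/t$, as in [1]. It has *relative error $\varepsilon$* on $\mathcal M$ if
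$$\bigl||\phi(x)-\phi(y)|^2-D_{K_\sigma}(x,y)^2\bigr|\le\varepsilon\,D_{K_\sigma}(x,y)^2\qquad\forall x,y\in\mathcal M. \tag{1.1}$$
Here $|\phi(x)-\phi(y)|^2=2\sum_ja_j(1-\cos\langle\omega_j,x-y\rangle)$.

Chen and Phillips [4] established (1.1) for RFF on finite sets and balls. On manifolds, the best bound we know of is $O(\varepsilon^{-2}(d+\log V_{\mathcal M}))$, where $V_{\mathcal M}$ is a normalized volume [2, Corollary 2]. Independent Gaussian frequencies need $t=\Omega(d/\varepsilon^2)$ [2, Theorem 6].

Other choices of frequencies have been studied. Quasi-Monte Carlo points [5] and Gaussian quadrature [6] improve the dependence on $\varepsilon$, with bounds that deteriorate as $N$ grows. Bach [7] and Avron et al. [8] sample from data-dependent densities, and obtain mean-square or spectral guarantees rather than (1.1). For Euclidean distances on manifolds, random projections also have rate $\varepsilon^{-2}$ [9, 10], and the lower bounds of [11] address the dependence on reach and volume.

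### 1.2 Our Contributions

Let $\mathfrak M(d,\tau,V)$ be the class of compact connected $d$-dimensional $C^2$ submanifolds without boundary, in Euclidean spaces of any dimension, with reach at least $\tau$ and volume at most $V$.

**Theorem 1.1 (Kernel distances with designed frequencies).** *Fix $d\ge1$ and $\tau,V,\sigma>0$. For every $\mathcal M\in\mathfrak M(d,\tau,V)$ and $\varepsilon\in(0,1/2)$, relative error $\varepsilon$ on $\mathcal M$ is attained by:*

*(i) an unweighted Fourier map with $t\le\varepsilon^{-2d/(d+6)-o(1)}$, where $o(1)\to0$ as $\varepsilon\to0$, uniformly over the class;*

*(ii) a Fourier map with weights summing to one and $t\le C\varepsilon^{-2d/(d+6)}\log^{C_d}(1/\varepsilon)$.*

*Here $C$ depends only on $d,\tau,V,\sigma$, and $C_d$ only on $d$.*

**Theorem 1.2 (Lower bound for all Fourier maps).** *For each $d\ge1$ there are $V_d,c_d>0$ such that the following holds whenever $V\ge V_d\tau^d$. For every $t\ge1$ there is a smooth manifold $\mathcal M_t\in\mathfrak M(d,\tau,V)$ in $\mathbb R^{2t+d+1}$ on which every Fourier map with at most $t$ frequencies and relative error $\varepsilon$ satisfies*
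$$\varepsilon\ge c_d\,t^{-1/2-3/d}.$$
*This holds for all weights and every bandwidth.*

Since $1/2+3/d=(d+6)/2d$, the two exponents match.

**Remark 1.3.** The constants in Theorem 1.1 are not optimized and grow rapidly with $d$. The gain over [1, 2] is in the dependence on $\varepsilon$, uniformly in $N$. Theorem 1.2 concerns Fourier maps and makes no claim about arbitrary embeddings.

**Remark 1.4.** The frequencies must depend on the manifold. By (7.1) below, a distribution of Fourier maps that succeeds with high probability on each member of the class yields a distributional Johnson–Lindenstrauss map into $\mathbb R^t$. Such a map needs $t=\Omega(\min\{N,\varepsilon^{-2}\})$ [12].

### 1.3 Proof Ideas

Let $r\approx t^{-1/d}$. We aim for error $r^3/\sqrt t$, a factor $r^3$ below the error of independent sampling.

We generate the frequencies by $t$ Gaussian random walks. The error on a chord $\Delta=x-y$ is a martingale, and its increment is essentially
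$$-\frac1t\sum_j\sin\langle\omega_j,\Delta\rangle\,\langle\Delta,d\omega_j\rangle .$$
The walks can be correlated, without changing the law of any one of them, so that the part of $\sin\langle\omega,\Delta\rangle$ lying in a prescribed function space of dimension nearly $t$ contributes nothing.

The order in which the coordinates move matters. We first move in the span of a coarse net of tangent planes, and then in the directions added by finer nets. Chords have components of size $\rho^2$ in the directions added at scale $\rho$. At that time the frequencies lie in a space of dimension about $\rho^{-d}$, and this allows us to approximate $\sin\langle\omega,\Delta\rangle$ to within $r^3\rho^{-2}|\Delta|^2$. The product is $r^3|\Delta|^2$ at every scale. A preliminary linear map reduces the ambient dimension to about $r^{-d}$, so that scales below $r$ do not occur.

For the lower bound, we place about $t$ bumps of width $r$ on a flat patch, and about $t$ bumps of width $r^2$ on each of them. The tangent vectors then test every entry of a $2t\times2t$ matrix with sensitivity $r^3$. A matrix of rank $t$ differs from the identity by about $t^{-1/2}$ in some entry.

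Several ingredients come from earlier work. Random walks under linear constraints come from discrepancy theory, and Lemma 4.1 is a matrix form of the Lovett–Meka walk [13]. Its count of constraints is that of Barvinok and Pataki [14]. Dimension halving appears in Alon and Klartag [15] and in Jain's work on the sharp Johnson–Lindenstrauss bound [16]. Lemma 2.2 is the coherence criterion of Saunderson et al. [17] with a norm bound. We also use Smolyak's sparse grids [18], Mendelson's small-ball method [19], and the standard rank bound for perturbed identity matrices [20].

### 1.4 Applications

**Corollary 1.5.** *Let $\mathcal M$ and $\phi$ be as in either part of Theorem 1.1. Then $|K_\sigma(x,y)-\langle\phi(x),\phi(y)\rangle|\le\varepsilon$ on $\mathcal M$. For data on $\mathcal M$, all kernel $k$-means costs and squared-distance matching costs are preserved up to a factor $1\pm\varepsilon$. Squared maximum mean discrepancies are preserved up to an additive $4\varepsilon$.*

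*Proof.* Since $|\phi(x)|=1$ and $D_{K_\sigma}^2\le2$, the first claim follows from (1.1). The others follow as in [1]. The costs are nonnegative combinations of squared distances, and a squared discrepancy is a combination of kernel values with total absolute coefficient at most $4$. ∎

We do not claim that the exponent is optimal for these weaker tasks.

### 1.5 Roadmap

Section 2 collects the probabilistic and geometric tools. Section 3 approximates chords at all scales, Section 4 reduces the ambient dimension, and Section 5 builds the function spaces. Section 6 proves Theorem 1.1. Section 7 proves Theorem 1.2 and is independent of Sections 3–6.

## 2 Background and Preliminaries

### 2.1 Probabilistic and concentration lemmas

Suppose the increments $Y_i$ of a martingale $(M_i)$ satisfy $\mathbb E[e^{\lambda Y_i}\mid\text{past}]\le e^{\lambda^2w_i/2}$ for all $\lambda$, where the $w_i$ are predictable and $\sum_iw_i\le w$. Then
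$$\mathbb P\bigl[\max_i|M_i-M_0|\ge u\sqrt w\bigr]\le2e^{-u^2/2}. \tag{2.1}$$
For a centered $L$-Lipschitz function of a standard Gaussian vector we may take $w_i=L^2$. For $\langle Z,b\rangle$, with $Z$ uniform on the unit sphere of $\mathbb R^n$, we may take $w_i=|b|^2/n$.

A polynomial $f$ of degree at most $\nu$ in a standard Gaussian vector satisfies
$$\|f\|_p\le(p-1)^{\nu/2}\|f\|_2\quad(p\ge2),\qquad \mathbb E|\nabla f|^2\le\nu\,\mathbb Ef^2 . \tag{2.2}$$
The first bound is hypercontractivity, and the second follows from the Hermite expansion [21].

**Lemma 2.1 (Robust small-ball bound).** *Let $f$ be such a polynomial, with $\nu\ge1$ and $\mathbb Ef^2=1$. Put $\varphi_f(y)=\min\{1,\operatorname{dist}(y,\{|f|\le1/4\})\}$. Then $\mathbb E\varphi_f\ge e^{-10\nu}$.*

*Proof.* By (2.2) and the Paley–Zygmund inequality, $|f|\ge1/2$ with probability at least $p=\frac9{16}9^{-\nu}$. Let $G(y)=\sum_{i\ge1}\|\nabla^if(y)\|_{HS}/i!$. Taylor's formula gives $|f(y+w)-f(y)|\le G(y)|w|$ for $|w|\le1$. Iterating the gradient bound in (2.2) gives $\mathbb EG\le e^{\sqrt\nu}$.

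So with probability at least $p/2$, both $|f|\ge1/2$ and $G\le2e^{\sqrt\nu}/p$. In that case $\varphi_f\ge pe^{-\sqrt\nu}/8$. Hence $\mathbb E\varphi_f\ge p^2e^{-\sqrt\nu}/16\ge e^{-10\nu}$. ∎

Call a subspace $U\subset\mathbb R^t$ *spread* if $\max_ju_j^2\le|u|^2/4$ for all $u\in U$.

**Lemma 2.2 (Correlations vanishing on a subspace; cf. [17]).** *If $U$ is spread, there is a symmetric matrix $Q$ with unit diagonal such that $0\preceq Q\preceq2I$ and $QU=0$.*

*Proof.* Let $P$ be the orthogonal projection onto $U^\perp$. Then $P_{jj}\ge3/4$ and $\sum_{i\ne j}P_{ij}^2=P_{jj}-P_{jj}^2\le3/16$. The map
$$\lambda_j\mapsto P_{jj}^{-2}\Bigl(1-\sum_{i\ne j}P_{ij}^2\lambda_i\Bigr)$$
therefore sends $[0,2]^t$ into itself and is a contraction in the maximum norm. At its fixed point, $Q=P\operatorname{diag}(\lambda)P$ has unit diagonal. ∎

### 2.2 Manifold Geometry

Let $\Pi_x$ be the orthogonal projection onto the normal space of $\mathcal M$ at $x$. By Federer [22, Theorem 4.18], the reach is at least $\tau$ if and only if
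$$|\Pi_x(y-x)|\le|y-x|^2/2\tau\qquad\forall x,y\in\mathcal M. \tag{2.3}$$
In that case $\|\Pi_x-\Pi_y\|\le|x-y|/\tau$ [23]. Also, for $\rho\le\tau/2$ and $x\in\mathcal M$, the volume of $\mathcal M\cap B(x,\rho)$ is at least a dimensional constant times $\rho^d$ [24, Lemma 5.3].

The first two facts give, for $p\in\mathcal M$,
$$|\Pi_p(x-y)|\le 2R|x-y|/\tau\qquad\forall x,y\in\mathcal M\cap B(p,R). \tag{2.4}$$
For $R\le\tau/4$, projection to $T_p\mathcal M$ thus shrinks distances in this ball by a factor of at most two. So for $\rho\le R\le\tau/4$, a $\rho$-separated subset of $\mathcal M\cap B(p,R)$ has at most $C_d(R/\rho)^d$ points. By the volume bound, the same count holds for all $R\ge\rho$ with a constant depending on $d,\tau,V$. The volume bound and connectedness also bound the diameter of $\mathcal M$ in terms of $d,\tau,V$.

### 2.3 Notation

In Sections 3–6 we dilate the class and the bandwidth so that all diameters are at most $1$. We may also assume $\tau\le1$. Constants $C$ depend only on $d,\tau,V,\sigma$, and constants $C_d$ only on $d$.

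We fix an integer $m$, large in terms of these constants, and put $r=2^{-m}$. We write $X\lessapprox Y$ for $X\le Cm^{C_d}Y$. For distinct $x,y\in\mathcal M$ we write $\Delta=x-y$ and $s=|\Delta|$, and we define $q\ge0$ by $2^{-q-1}<s\le2^{-q}$.

## 3 Approximating Chords via Tangent Planes

We first approximate the manifold, at every scale, by maps that locally take values in a space of bounded dimension.

**Lemma 3.1 (Multiscale tangent approximation).** *There are maps $\pi_l:\mathcal M\to\mathbb R^N$ for $l\ge0$, with $\pi_{-1}=0$, such that:*

*(i) The remainder $R_l(x)=x-\pi_l(x)$ satisfies $|R_l(x)|\le C4^{-l}$ and $|R_l(x)-R_l(y)|\le C2^{-l}|x-y|$.*

*(ii) The space $E_l=\operatorname{span}\bigcup_{k\le l}\pi_k(\mathcal M)$ has dimension at most $C2^{ld}$.*

*(iii) For each $n\ge0$ there is a family $\mathcal S_n$ of at most $C(n+1)^22^{nd}$ subspaces, each of dimension at most $C_d$, with the following property. If $0\le k,l\le n$ and $|x-y|\le2^{n-k-l}$, then one member of $\mathcal S_n$ contains $\pi_k(x)$, $\pi_{k-1}(x)$, $\pi_l(y)$ and $\pi_{l-1}(y)$. Here $x=y$ is allowed.*

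*Proof.* Let $\rho_l=2^{-l}\tau/20$, and let $\Gamma_l$ be a maximal $\rho_l$-separated subset of $\mathcal M$. Normalizing the functions $(2\rho_l-|x-p|)_+$, for $p\in\Gamma_l$, gives a partition of unity $(\chi_p)$. Each $\chi_p$ is $C2^l$-Lipschitz, and at most $C_d$ of them are nonzero at any point. Define $\pi_l$ by
$$R_l(x)=\sum_{p\in\Gamma_l}\chi_p(x)\,\Pi_p(x-p).$$

The first bound in (i) follows from (2.3), and it implies the second when $|x-y|\ge\rho_l$. When $|x-y|<\rho_l$, apply (2.3) and (2.4) to each term.

The point $\pi_l(x)$ is a convex combination of points on the planes $p+T_p\mathcal M$ with $|x-p|<2\rho_l$. This gives (ii). It also gives, for each $p\in\Gamma_l$, a subspace $S_{l,p}$ of dimension at most $C_d$ that contains $\pi_l(x)$ and $\pi_{l-1}(x)$ whenever $|x-p|\le\rho_l$.

Let $\mathcal S_n$ consist of the spaces $S_{k,p}+S_{l,p'}$ with $k,l\le n$ and $|p-p'|\le3\cdot2^{n-k-l}$. For given $k,l$ there are at most $C2^{kd}\cdot2^{(n-k)d}$ of them. Since $\rho_k,\rho_l\le2^{n-k-l}$, the net points nearest to $x$ and $y$ give the member required in (iii). ∎

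Put $\pi_\infty(x)=x$ and $\Delta_{k,l}=\pi_k(x)-\pi_l(y)$. For $n\ge0$, let $\Delta^{(n)}=\Delta_{l,l}$ with $l=\min\{n,\lfloor(n+q)/2\rfloor\}$. Then
$$\Delta^{(n)}\text{ lies in a member of }\mathcal S_n,\qquad|\Delta-\Delta^{(n)}|\le C2^{-n}s. \tag{3.1}$$
The first claim holds because $2^{n-2l}\ge2^{-q}$. The second follows from the Lipschitz bound in (i) if $l=n$, and from the uniform bound otherwise.

**A finite set of chords.** By (3.1), each direction $\Delta/s$ is within $C2^{-n}$ of a bounded ball in a member of $\mathcal S_n$. Take $n$ to be a large multiple of $m$ and cover these balls. We obtain a set $\mathcal N$ of at most $2^{Cm}$ pairs $(x,y)$ whose polar coordinates $(s,\Delta/s)$ are $r^{20d^2}$-dense among those of all chords. We call these the *net chords*.

Let $\mathcal V$ consist of the vectors $\Delta_{k,l}$ and $\Delta_{k,l}-\Delta_{k',l'}$, for every net chord and all indices in $\{0,\dots,2m,\infty\}$. Then $|\mathcal V|\le2^{Cm}$.

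## 4 Reducing the Ambient Dimension

The next lemma halves the dimension while preserving quadratically many inner products exactly, and many more approximately.

**Lemma 4.1 (Halving under exact constraints).** *Let $n\ge10$. Let $\mathcal L$ be a space of symmetric $n\times n$ matrices with $\dim\mathcal L\le n^2/100$, and let $\mathcal B$ be a nonempty finite set of symmetric matrices. There is a matrix $0\preceq X\preceq4I$ of rank at most $n/2$ such that $X-I\perp\mathcal L$ and*
$$|\langle X-I,B\rangle|\le C\|B\|_F\sqrt{\log(2|\mathcal B|)/n}\qquad\forall B\in\mathcal B.$$

*Proof.* Fix $h\in(0,1)$ and start from $X=I$. Let $S$ be the span of the eigenvectors of $X$ with eigenvalues in $(h,4)$. Stop if $\dim S<n/4$. Otherwise, consider the traceless symmetric matrices that are supported on $S$ and orthogonal to $\mathcal L$. They form a space of dimension at least $n^2/32-n^2/100-1\ge n^2/100$. Choose $Z$ uniformly from its Frobenius unit sphere, replace $X$ by $X+hZ$, and repeat.

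Throughout, $0\preceq X\preceq(4+h)I$ and $\operatorname{tr}X=n$, so $\|X\|_F^2\le5n$. Each step increases $\|X\|_F^2$ by $h^2$ in expectation. So with probability at least $1/2$ the walk stops within $8n/h^2$ steps.

Apply (2.1) to these steps with $w=800\|B\|_F^2/n$. The stated bounds then hold for all $B\in\mathcal B$ with probability at least $3/4$. When the walk stops, at most $n/4$ eigenvalues are $4$ or more, so at most $n/2$ eigenvalues exceed $h$. Choose an outcome in both events, and take a limit point as $h\to0$. ∎

**Proposition 4.2 (Linear reduction).** *There is a linear map $A:\mathbb R^N\to\mathbb R^{N'}$, with $N'\le Cmr^{-d}$ and $\|A\|\le Cr^{-d(d+2)}$, such that $|Av|\le2|v|$ for all $v\in\mathcal V$ and*
$$\bigl||A\Delta|^2-s^2\bigr|\lessapprox r^{3+d/2}s^2\qquad\text{for every net chord.}$$

*Proof.* Let $P$ be the orthogonal projection onto $F=E_{(d+2)m}\cap E_m^\perp$. Preserving the inner product on each space $PS$, for $S\in\mathcal S_{2m}$, imposes at most $Cm^2r^{-2d}$ linear constraints on a quadratic form. Choose $n_0=Cmr^{-d}$ so that this number is at most $n_0^2/100$.

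Starting from $F$, repeat the following while the current dimension $n$ exceeds $n_0$. Apply Lemma 4.1 with these constraints, and with $\mathcal B$ the symmetrized products of pairs of current images of $P\mathcal V$. Then apply $X^{1/2}$, regarded as a map into $\mathbb R^{\lfloor n/2\rfloor}$.

The relative errors $C\sqrt{m/n}$ grow geometrically and sum to at most $Cr^{d/2}$. So the composite map $A_0$ is an isometry on each $PS$, and
$$|\langle A_0Pu,A_0Pv\rangle-\langle Pu,Pv\rangle|\le Cr^{d/2}|u||v|\qquad\forall u,v\in\mathcal V. \tag{4.1}$$
Each halving has norm at most $2$, so $\|A_0\|\le\dim F$. Define $Av=(P_{E_m}v,\,A_0Pv)$. All claims except the last are now immediate.

Fix a net chord. Its component orthogonal to $E_{(d+2)m}$ has squared length at most $Cr^{2d+4}s^2$, by Lemma 3.1(i). Its component in $E_m$ is unchanged. For the component in $F$, write
$$P\Delta=\sum_{l=m+1}^{2m}Pv_l+Pv_\infty,\qquad v_l=\Delta_{l,l}-\Delta_{l-1,l-1},\quad v_\infty=\Delta-\Delta_{2m,2m}.$$
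Here $|v_l|\le C\min\{2^{-l}s,4^{-l}\}$ and $|v_\infty|\le Cr^2s$. Consider the inner product of the terms with indices $k\le l$.

- If $l=\infty$, then $|v_k||v_l|\le Cr^3s^2$.
- If $l\le2m$ and $s>2^{2m-k-l}$, then $|v_k||v_l|\le C2^{-k}2^{-k-l}s\le Cr^3s^2$.
- If $l\le2m$ and $s\le2^{2m-k-l}$, the inner product is preserved exactly. Indeed, it expands into four inner products, each within a single space $PS$. This is Lemma 3.1(iii) for the pairs $(x,x)$, $(x,y)$, $(y,x)$ and $(y,y)$.

Summing (4.1) over the first two cases completes the proof. ∎

## 5 Approximating the Sine Function on Chords

Put $H_{-1}=\{0\}$, $H_k=AE_k$ for $0\le k\le m$, and $H_{m+1}=\mathbb R^{N'}$. Let $P_k$ be the orthogonal projection onto the *block* $H_k\cap H_{k-1}^\perp$. For every net chord and $0\le k\le m+1$,
$$\dim H_k\lessapprox2^{kd},\qquad|P_kA\Delta|\le C4^{-k}. \tag{5.1}$$
The second bound is trivial for $k=0$. For $k\ge1$ it holds because $P_kA\Delta=P_kA(\Delta-\Delta_{k-1,k-1})$.

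For $\xi\in\mathbb R^{N'}$, abbreviate $[v]=\langle\xi,Av\rangle$. Call $\xi$ *good* if $|[v]|\le C_0\sqrt m\,|v|$ for all $v\in\mathcal V$ and every coordinate of $\xi$ has absolute value at most $C_0\sqrt m$.

By (2.1) and a union bound, we can fix the constant $C_0$ so that the following holds.

> **(G)** Let a martingale in $\mathbb R^{N'}$ start at $0$ and have conditionally Gaussian increments whose covariances sum to at most $\sigma^{-2}I$. Then it is good at all times, except with probability at most $2^{-(2d+5)m}$.

In this section, distances between functions are uniform distances over good $\xi$. Let $\nu=\lceil9m/\log_2m\rceil$. For $n\le m$, let $\mathcal P_n$ be the sum, over $S\in\mathcal S_n$, of the spaces of polynomials of degree at most $\nu$ in the variables $[v]$, $v\in S$. Then $\dim\mathcal P_n\lessapprox2^{nd}$.

Suppose that $v\in\mathcal V$ lies in a member of $\mathcal S_n$ and that $|v|\le Cs$. Let $g(u)$ be $\sin u$, $\cos u$ or $\sin u-u$. Taylor's theorem gives, for large $m$,
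$$\operatorname{dist}\bigl(g([v]),\mathcal P_n\bigr)\le\frac{(C\sqrt m\,s)^{\nu+1}}{(\nu+1)!}\le m^{-\nu/3}s^2\le r^3s^2. \tag{5.2}$$

**Lemma 5.1 (Sparse-grid approximation).** *For every net chord and $0\le n\le m$:*

*(a) $\operatorname{dist}(\sin[\Delta],\mathcal P_n)\lessapprox2^{-n}s$;*

*(b) $\operatorname{dist}(\cos[\Delta],\mathcal P_n)\lessapprox4^{-n}s$;*

*(c) $\operatorname{dist}(\sin[\Delta]-[\Delta],\mathcal P_n)\lessapprox4^{-n}s^2$.*

*Proof.* Part (a) follows from (3.1) and (5.2). For (b) take $g=\cos$ and $\kappa=1$. For (c) take $g(u)=\sin u-u$ and $\kappa=2$. In both cases $|g'(u)|\le|u|^\kappa$ and $|g''|\le1$.

If $q\ge n$, replacing $\Delta$ by $\Delta^{(n)}$ changes $g([\Delta])$ by $\lessapprox2^{-n}s^{1+\kappa}\le4^{-n}s^\kappa$. We then apply (5.2).

If $q<n$, put $G(k,l)=g([\Delta_{k,l}])$ for $k,l\ge q$. For these indices $|\Delta_{k,l}|\le Cs$. With $l^*=n+q-l$, define
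$$\widetilde G=G(q,n)+\sum_{l=q+1}^n\bigl(G(l,l^*)-G(l-1,l^*)\bigr).$$
By Lemma 3.1(iii), the estimate (5.2) applies to every term. Telescoping gives
$$\begin{aligned}g([\Delta])-\widetilde G={}&\bigl(G(\infty,\infty)-G(n,\infty)\bigr)+\bigl(G(q,\infty)-G(q,n)\bigr)\\&+\sum_{l=q+1}^n\bigl(G(l,\infty)-G(l-1,\infty)-G(l,l^*)+G(l-1,l^*)\bigr).\end{aligned}$$
The first two differences are $\lessapprox4^{-n}s^\kappa$, by the bound on $g'$. Each remaining term is a second difference of $g$, with increments $\lessapprox4^{-l}$ and $\lessapprox4^{-l^*}$. It is therefore $\lessapprox4^{-n-q}\lessapprox4^{-n}s^2$. ∎

Part (c) gives accuracy $r^2$. On the spaces $H_k$ with small $k$ we can do better, because they carry few linear and quadratic forms.

**Lemma 5.2 (Approximation on $H_k$).** *For $0\le k\le m+1$ there is a space $\mathcal F_k$ of polynomials on $H_k$, of degree at most $\nu+2$ and dimension $\lessapprox r^{-d}$, with the following property. For each net chord, some $f\in\mathcal F_k$ satisfies*
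$$|\sin[\Delta]-f(\xi)|\lessapprox4^kr^3s^2\qquad\text{for all good }\xi\in H_k.$$

*Proof.* Let $\mathcal Q_1$ and $\mathcal Q_2$ be the spaces of linear and quadratic forms on $H_k$. If $2k\ge m$, take $\mathcal F_k=\mathcal Q_1+\mathcal P_m$. Lemma 5.1(c) gives error $\lessapprox r^2s^2\le4^kr^3s^2$.

If $2k<m$, take
$$\mathcal F_k=\mathcal P_m+\mathcal Q_1\mathcal P_{m-k}+\mathcal Q_2\mathcal P_{m-2k},$$
where a product of spaces means the span of the products. By (5.1), each summand has dimension $\lessapprox r^{-d}$.

Let $v=\Delta-\Delta^{(m)}$, so that $|[v]|\lessapprox rs$. Expanding $\sin([\Delta]-[v])$ and rearranging gives
$$\sin[\Delta]=\sin[\Delta^{(m)}]+[v]\cos[\Delta]+\tfrac12[v]^2\sin[\Delta]+O(|[v]|^3).$$
Approximate the first term by (5.2), the second by Lemma 5.1(b) with $n=m-k$, and the third by Lemma 5.1(a) with $n=m-2k$. The total error is
$$\lessapprox r^3s^2+rs\cdot4^kr^2s+r^2s^2\cdot4^krs+r^3s^3\lessapprox4^kr^3s^2.\qquad∎$$

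Fix an integer $J$ with $r^{-d}\le J\lessapprox r^{-d}$ and $J\ge\dim\mathcal F_k$ for all $k$.

## 6 Constructing the Frequencies

### 6.1 A Coupled Gaussian Walk

Let $T=m^2|\mathcal N|r^{-d-6}$, so that $T\le2^{Cm}$, and let $h=\sigma^{-2}/T$. Start with $\xi_1=\dots=\xi_t=0$. Run the stages $k=0,\dots,m+1$ in order, with $T$ steps each. At a step of stage $k$, put
$$U=\{(f(\xi_1),\dots,f(\xi_t)):f\in\mathcal F_k\}.$$
Take $Q$ from Lemma 2.2 if $U$ is spread, and $Q=I$ otherwise. Draw a centered Gaussian vector $(\zeta_1,\dots,\zeta_t)$ with covariance $Q\otimes P_k$, and set
$$\xi_j\leftarrow\xi_j+\sqrt h\,\zeta_j. \tag{6.1}$$

Since $Q_{jj}=1$, the conditional law of a single $\zeta_j$ does not depend on the past. So each $\xi_j$ on its own is an ordinary Gaussian walk. It lies in $H_k$ during stage $k$.

### 6.2 The Constraint Spaces Stay Spread

**Lemma 6.1.** *There is a choice of $t$, with $J\le t\le r^{-d}2^{o(m)}$, for which the following holds with probability $1-o(1)$ as $m\to\infty$. All the $\xi_j$ are good at all times, and $U$ is spread at every step.*

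*Proof.* Put
$$p=\log m,\qquad\Lambda=(2p)^{\nu+2}\,2^{C_1m/p},\qquad\beta=\tfrac12e^{-10(\nu+2)},\qquad t=\lceil m^3J\Lambda/\beta^2\rceil,$$
where $C_1$ is a large constant. Since $\nu=O(m/\log m)$, both $\Lambda$ and $1/\beta$ are $2^{o(m)}$. In particular $t\le2^{(d+1)m}$ for large $m$, and goodness follows from (G).

Fix a step of stage $k$, and let $\gamma$ be the common Gaussian law of the $\xi_j$ just before it. Regard $\mathcal F_k$ as a subspace of $L^2(\gamma)$, with orthonormal basis $(f_i)$.

**Upper bound at each point.** By (2.2), $\|\sum_if_i^2\|_p\le J(2p)^{\nu+2}$. By Markov's inequality and Cauchy–Schwarz, except with probability $t2^{-C_1m}$,
$$f(\xi_j)^2\le J\Lambda\qquad\text{for all }j\text{ and all unit }f\in\mathcal F_k. \tag{6.2}$$

**Lower bound for the sum.** Let $T_l$ be the number of steps made so far in stage $l$, and put
$$y_j=\sum_{l:\,T_l>0}(hT_l)^{-1/2}P_l\xi_j .$$
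Each $y_j$ is a standard Gaussian vector in the sum of these blocks. Write a unit $f\in\mathcal F_k$ as a polynomial in $y$, and let $Y=\frac1t\sum_j\varphi_f(y_j)$. Lemma 2.1 gives $\mathbb EY\ge2\beta$.

Condition on the walk up to an earlier time. The conditional expectation of $Y$ is then the average over $j$ of a fixed $1$-Lipschitz function of the part of $y_j$ generated so far. This uses only the marginal law of each walk. Since $Q\preceq2I$, a step of stage $l$ changes this conditional expectation by a centered $\sqrt{2/(tT_l)}$-Lipschitz function of a standard Gaussian vector. Hence (2.1) applies with $w=2(m+2)/t$, and
$$\mathbb P[Y\le\beta]\le2e^{-m^2J/8}.$$
If $Y>\beta$, then $|f(\xi_j)|>1/4$ for at least $\beta t$ indices $j$. So $\sum_jf(\xi_j)^2\ge\beta t/16$.

Apply this to a net of the unit sphere of $\mathcal F_k$ with mesh $\frac18\sqrt{\beta/(J\Lambda)}$ and at most $e^{CmJ}$ points. By (6.2), every unit $f$ then satisfies
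$$\sum_jf(\xi_j)^2\ge\beta t/64\ge4J\Lambda .$$
Together with (6.2), this shows that $U$ is spread. For large $C_1$, a union bound over the $(m+2)T$ steps completes the proof. ∎

### 6.3 Controlling the Error on Net Chords

**Lemma 6.2.** *For this $t$ and $a_j=1/t$, there are good points $\xi_1,\dots,\xi_t$ such that every net chord satisfies*
$$\Bigl|\sum_ja_j\cos\langle\xi_j,A\Delta\rangle-e^{-|A\Delta|^2/2\sigma^2}\Bigr|\lessapprox r^{3+d/2}s^2. \tag{6.3}$$

*Proof.* Fix a net chord and put $z=A\Delta$. Let $\Sigma$ be the covariance that each walk has yet to receive. Then
$$\Psi=\frac1t\sum_j\cos\langle\xi_j,z\rangle\,e^{-\langle z,\Sigma z\rangle/2}$$
is a martingale, and the left side of (6.3) is its total change.

At a step of stage $k$, put $\alpha_j=\langle\xi_j,z\rangle$, $b_j=\sqrt h\langle\zeta_j,z\rangle$ and $\eta=h|P_kz|^2=\mathbb Eb_j^2$. For a deterministic $c\in(0,1]$, the increment of $\Psi$ is
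$$\frac ct\sum_j\bigl(\cos(\alpha_j+b_j)-e^{-\eta/2}\cos\alpha_j\bigr)=-\frac ct\sum_jb_j\sin\alpha_j+O\Bigl(\frac1t\sum_j(b_j^2+\eta)\Bigr).$$

**Remainders.** These are martingale differences with second moment at most $Ch^2s^4$. Their sum has second moment at most $Cms^4/T$. By Chebyshev's inequality and the choice of $T$, this sum is at most $r^{3+d/2}s^2$ in absolute value for all net chords, with probability at least $1-C/m$.

**Linear terms.** These are conditionally Gaussian. Suppose that the $\xi_j$ are good and $U$ is spread. Let $u_j=\sin\alpha_j-f(\xi_j)$, with $f$ from Lemma 5.2. Since $QU=0$, the conditional variance is at most
$$\frac h{t^2}|P_kz|^2\langle u,Qu\rangle\lessapprox\frac ht\,16^{-k}\bigl(4^kr^3s^2\bigr)^2=\frac ht\,r^6s^4,$$
where we used (5.1). Over all steps, these variances sum to $\lessapprox r^{6+d}s^4$.

Stop the sum of the linear terms when goodness or spreadness first fails. By (2.1), the stopped sum is $\lessapprox r^{3+d/2}s^2$ in absolute value, except with probability $2e^{-m^2/2}$. A union bound over $\mathcal N$, together with Lemma 6.1, completes the proof. ∎

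### 6.4 Final Result: Uniform Relative Error on the Manifold

*Proof of Theorem 1.1(i).* Put $\omega_j=A^\top\xi_j$. By goodness and Proposition 4.2, $|\omega_j|\le r^{-d(d+3)}$ for large $m$. For $0<s\le1$ and a unit vector $u$, define
$$\Phi(s,u)=\frac1{s^2}\Bigl(\sum_ja_j\bigl(1-\cos(s\langle\omega_j,u\rangle)\bigr)-\bigl(1-e^{-s^2/2\sigma^2}\bigr)\Bigr).$$
Since the weights sum to one, (6.3) and Proposition 4.2 give $|\Phi(s,\Delta/s)|\lessapprox r^{3+d/2}$ on net chords.

The function $(1-\cos\theta)/\theta^2$ is bounded and Lipschitz, so $\Phi$ is $Cr^{-3d(d+3)}$-Lipschitz. The net is $r^{20d^2}$-dense, so the bound extends to all chords. Finally, $D_{K_\sigma}^2\ge s^2/C$ for $s\le1$. Thus the relative error is $\lessapprox r^{3+d/2}$.

Choose the least admissible $m$ that makes this bound at most $\varepsilon$. Then $m=O(\log(1/\varepsilon))$ and $r^{-d}\lessapprox\varepsilon^{-2d/(d+6)}$. The claim follows from $t\le r^{-d}2^{o(m)}$. ∎

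### 6.5 Weighted Features

The factor $2^{o(m)}$ came from Lemma 6.1, which allowed all walks to move at the same speed. With weights, they can move at different speeds.

*Proof of Theorem 1.1(ii).* Each point $\xi_j$ now has a mass $a_j$, its own stage $k$, and a clock $\theta_j\in(0,\sigma^{-2}]$. The clock is the variance it has yet to receive in block $k$. When the clock reaches zero, the point enters the next stage with a full clock, or is *finished* if $k=m+1$. Let $\Sigma_j$ be the covariance it has yet to receive. For a net chord with $z=A\Delta$, put
$$\Psi=\sum_ja_j\cos\langle\xi_j,z\rangle\,e^{-\langle z,\Sigma_jz\rangle/2}.$$

Let $\mathcal F_k'$ be spanned by the functions $\theta^if(\xi)$ with $0\le i\le\nu$ and $f\in\mathcal F_k$. Its dimension is at most $J'=(\nu+1)J$. In stage $k$, and for good $\xi$, the function $\sin\langle\xi,z\rangle e^{-\langle z,\Sigma z\rangle/2}$ is within $\lessapprox4^kr^3s^2$ of $\mathcal F_k'$. This follows from Lemma 5.2 and Taylor expansion in $\theta$.

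Start with one point of mass $1$ at the origin, fix a small $h>0$, and repeat the following.

- If some stage $k$ holds a set $\mathcal I$ of at least $2J'$ points, let $Q$ be the orthogonal projection of $\mathbb R^{\mathcal I}$ onto the complement of $\{(f(\xi_j,\theta_j))_{j\in\mathcal I}:f\in\mathcal F_k'\}$. Move these points by (6.1) with step size $h'=\min\{h,\min_j\theta_j/Q_{jj}\}$, and decrease $\theta_j$ by $h'Q_{jj}$.
- Otherwise, split every unfinished point into two copies of half the mass.

Stop when all points are finished, or when a split is due after $(2d+4)m$ splits have been made. Each move has $h'=h$ or ends a stage for some point, so the process terminates. Moves and splits both preserve the martingale property of $\Psi$.

**Number of points.** Fewer than $2J'(m+2)$ points are unfinished whenever a split is due. Hence the final number of points is $t\lessapprox r^{-d}$, and the unfinished mass at the end is $\lessapprox r^{d+4}$. Setting the remaining $\Sigma_j$ to zero changes $\Psi$ by $\lessapprox r^{d+4}s^2$.

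**Error.** There are at most $2^{(2d+4)m}$ lines of descent. By (G), all points stay good with probability $1-o(1)$. The unfinished points share one mass $a$, and $a\le1/(2J')$ during a move. Since $\operatorname{tr}Q\ge|\mathcal I|/2$, the linear term of a move has conditional variance
$$\lessapprox a^2h'|\mathcal I|\,r^6s^4\le(ah'\operatorname{tr}Q)\,r^6s^4/J'.$$
The quantities $ah'\operatorname{tr}Q$ measure the mass-weighted clock time used, so they sum to at most $(m+2)\sigma^{-2}$. As in Lemma 6.2, with probability $1-o(1)$ the linear terms contribute $\lessapprox r^{3+d/2}s^2$ on every net chord.

The remainders are martingale differences with second moment $O(h'^2)$, and $\sum h'$ is bounded independently of $h$. Their sum therefore tends to zero in probability as $h\to0$. So for small $h$, (6.3) holds with positive probability for good points whose masses sum to one. The argument of Section 6.4 now applies unchanged. ∎

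## 7 A Manifold That Needs Many Frequencies

*Proof of Theorem 1.2.* Constants in this proof depend only on $d$.

**The tangent condition.** Suppose that a Fourier map with at most $t$ frequencies satisfies (1.1) on $\mathcal M$. Put $X=\sigma^2\sum_ja_j\omega_j\omega_j^\top$ and $W=X-I$. Then $X$ has rank at most $t$. Letting $y\to x$ along a curve in $\mathcal M$ gives
$$|\langle u,Wu\rangle|\le\varepsilon|u|^2\qquad\text{for every tangent vector }u. \tag{7.1}$$

**Construction.** Fix a smooth closed connected hypersurface $\mathcal M_0\subset\mathbb R^{d+1}$ containing $[0,1]^d\times\{0\}$. Fix a smooth function $b$ supported in $(0,1)^d$, with $b(z)=z_1$ on $[1/3,2/3]^d$. For a cube $G=z_0+[0,\rho]^d$, put $b_G(z)=\rho^2b((z-z_0)/\rho)$. For $\rho\le1$ its $C^2$ norm is at most $C$, and $\partial_1b_G=\rho$ on the middle third of $G$.

Let $n=2t$, let $v_1,\dots,v_n$ be the standard basis of $\mathbb R^n$, and let $v_0=0$. Put
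$$\ell=\lceil(n+1)^{1/d}\rceil,\qquad\alpha=1/\ell,\qquad\beta=1/(3\ell^2).$$
Choose cubes $G_0,\dots,G_n\subset[0,1]^d$ of side $\alpha$ with disjoint interiors. In the middle third of each $G_i$, choose cubes $G_{i0},\dots,G_{in}$ of side $\beta$ with disjoint interiors. Define
$$g=\sum_ib_{G_i}v_i+\sum_{i,k}b_{G_{ik}}v_k,\qquad F(z)=\bigl(z,g(z_1,\dots,z_d)\bigr),\qquad\mathcal M_t=F(\mathcal M_0).$$

**Volume and reach.** At any point at most two terms of $g$ contribute to its derivatives. So the first and second derivatives of $F$ are bounded by $C$, and $\operatorname{vol}(\mathcal M_t)\le C$.

For $z,z'\in\mathcal M_0$, let $w$ be the projection of $z'-z$ onto $T_z\mathcal M_0$. Taylor's theorem and (2.3) for $\mathcal M_0$ give
$$|F(z')-F(z)-DF(z)w|\le C|z'-z|^2\le C|F(z')-F(z)|^2 .$$
By (2.3), the reach of $\mathcal M_t$ is at least $1/(2C)$. A dilation therefore places $\mathcal M_t$ in $\mathfrak M(d,\tau,V_d\tau^d)$, and it does not change the tangent spaces.

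**Rank bound.** At the point above the center of $G_{ik}$, the vector
$$u_{ik}=(e_1,\ \alpha v_i+\beta v_k)$$
is tangent to $\mathcal M_t$, and $|u_{ik}|^2\le2$. Write $W[u]=\langle u,Wu\rangle$, and let $W'$ be the compression of $W$ to $\mathbb R^n$. For $1\le i,k\le n$,
$$W[u_{ik}]-W[u_{i0}]-W[u_{0k}]+W[u_{00}]=2\alpha\beta\,W'_{ik}.$$
So (7.1) gives $|W'_{ik}|\le4\varepsilon/(\alpha\beta)$.

On the other hand, $W'+I$ has rank at most $t$, so $W'$ has at least $n-t=t$ eigenvalues equal to $-1$. Hence
$$t\le\|W'\|_F^2\le\frac{64\,t^2\varepsilon^2}{(\alpha\beta)^2},$$
and therefore
$$\varepsilon\ge\frac{\alpha\beta}{8\sqrt t}=\frac1{24\,\ell^3\sqrt t}\ge c_d\,t^{-1/2-3/d}.\qquad∎$$
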